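# Divisibility and the complexity of the multiple knapsack problem along a road

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multiple knapsack problem with assignment restrictions when the items lie on a line, each knapsack accepts an interval of items, and profits equal weights. We ask which fixed finite sets of weights make this problem hard. It is NP-hard for any two weights neither of which divides the other, and for any three weights. For two fixed weights of which one divides the other we give an exact quasi-polynomial algorithm. Unless every problem in NP can be solved in quasi-polynomial time, this determines the NP-hard weight sets completely.

**Keywords:** Multiple knapsack problem, convex bipartite graph, computational complexity.

## Introduction

In the *multiple knapsack problem with assignment restrictions* (MKARP) there are items $1,\dots,n$ with weights $w_i$, and knapsacks $1,\dots,m$ with capacities $c_j$. Knapsack $j$ accepts only the items of a given set $B_j$. Throughout this paper profits equal weights, so the aim is to maximize the assigned weight. An instance is *convex* if every $B_j$ is an interval $[l_j,r_j]$, and we then say that $j$ *covers* these items. A feasible assignment of all the items is called a *packing*.

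Dahl and Foldnes [3] use convex instances to model mobile phone users on a road, with antennae as knapsacks and one weight for each type of service. They give a polynomial algorithm for a fixed number of weights on 2-line graphs, where no user is covered by more than two antennae. They leave general convex graphs open, even for two weights.

Their tractable cases depend on how many weights there are. We ask whether the arithmetic of the weights matters as well, and find that it does. For example, convex MKARP is NP-hard with weights $\{2,3\}$ and with weights $\{1,2,4\}$, while weights $\{2,4\}$ allow an exact algorithm running in quasi-polynomial time. Thus the two-weight question of [3] has a negative answer for every nondivisible pair, unless P = NP. For fixed divisible pairs our algorithm is strong evidence against NP-hardness, but it does not settle membership in P.

On unrestricted graphs, weights $\{1,2\}$ are already hard, by the construction of Lenstra, Shmoys and Tardos (1990) [7]. Khodamoradi et al. (2016) [6] give approximation schemes for the makespan and max-min objectives on inclusion-free convex graphs. Maack and Jansen (2019) [8] prove inapproximability for the transposed restriction, where each job may use an interval of machines. We know of no earlier hardness result or exact quasi-polynomial algorithm for general convex MKARP with fixed weights.

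The closest analogue is single-machine scheduling with time windows. Job lengths $\{1,p\}$ are polynomial by Sgall (2012) [9], and two non-unit lengths are hard by Elffers and de Weerdt (2014) [5]. There the windows belong to the jobs, whereas ours belong to the knapsacks. Like [5], we use nested windows to link distant choices. Our algorithm starts from the earliest-deadline exchange that underlies the dynamic program of Baptiste (1999) [1], and it uses the decomposition of Dulmage and Mendelsohn (1958) [4].

Section 1 treats the hard weight sets. Section 2 analyses packings with weights $1$ and $q$, and Section 3 derives the algorithm.

## 1 Hard cases of convex MKARP

Let $W$ be a finite set of positive integers with $|W|\ge2$, not of the form $\{a,qa\}$ with $q$ an integer. One of two cases applies.

- **(P)** $W$ contains $a<b$ with $a\nmid b$. After scaling we assume $\gcd(a,b)=1$.
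- **(T)** $W$ contains $a<b<d$ with $a\mid b$ and $b\mid d$.

Items of weight $a$, $b$ and $d$ are called *light*, *heavy* and *blockers*. Put $\rho=\lfloor b/a\rfloor+1$. Then $b<\rho a\le a+b$, and the second inequality is strict in case (P).

Give light items the *value* $\alpha$, heavy items the value $\beta$, and blockers the value $0$. Here $(\alpha,\beta)=(a,b)$ in case (P), and $(\alpha,\beta)=(1,\rho)$ in case (T). In both cases $\beta\ge2$ and $(\rho-1)\alpha<\beta$. So the only most valuable load for capacity $b$ is one heavy item.

A *cell* is a block of consecutive items together with knapsacks that cover only items of the block. The cell *absorbs* what these knapsacks hold. It is *efficient* if it absorbs its blocker, when it has one, and subject to this as much value as possible. We use two cells and their mirror images.

**The switch.** In case (P) it has $a$ heavy items followed by $b$ light items, all covered by one knapsack of capacity $ab$. In case (T) it has a heavy item, a blocker and $\rho$ light items, in this order. Two knapsacks of capacity $d$ cover, respectively, the first two items and all items but the first.

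An efficient switch absorbs either its $\alpha$ heavy items and no light item, or its $\beta$ light items and no heavy item. Both states are possible, and we call them *heavy* and *light*.

**The valve.** In case (P) it has two heavy items followed by $\rho+1$ light items. There are two knapsacks of capacity $\rho a$. One covers all the items, and the other covers all but the first and the last. Each knapsack holds either one heavy item or at most $\rho$ light items. Since $\rho a+b$ exceeds both $2b$ and $(\rho+1)a$, efficiency means that one knapsack holds a heavy item and the other holds $\rho$ light items.

In case (T) the items are heavy, light, blocker, heavy, light. Two knapsacks of capacity $d$ cover the first three and the last three items.

The two end items of a valve are its *outer* items. An efficient valve absorbs one heavy item and $\nu$ light items, where $\nu=\rho$ in case (P) and $\nu=1$ in case (T). It can absorb either outer item, but not both.

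Now place some cells as disjoint closed intervals on the real line. A *window system* consists of two laminar families of closed intervals, the *heavy windows* and the *light windows*, each window having an integer bound. We require the following.

- No window lies within one cell.
- Each endpoint of a window lies between cells, or cuts off from a valve just the outer item of the window's kind. A light window may also end between two light items of a switch.
- Each family has a window containing everything. The bounds $z_h$ and $z_l$ of these two windows are such that $\beta z_h+\alpha z_l$ is the total value absorbed by efficient cells.

A *setting* chooses an efficient state for every cell. It is *admissible* if, in every window, the number of absorbed items of the window's kind is at most the bound. An admissible setting necessarily absorbs exactly $z_h$ heavy and $z_l$ light items.

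**Lemma 1** *From a window system one can construct in polynomial time a convex instance that has a packing if and only if there is an admissible setting. All capacities are bounded by a constant depending on $W$, and are at least the largest weight used.*

**Proof.** For a window $U$, let $\delta(U)$ be the number of items of its kind in $U$ minus its bound. We may assume that all bounds are nonnegative. Process each family from the inside out. At $U$, add *fillers* of its kind with interval $U$ until at least $\delta(U)$ fillers of that kind lie within $U$.

Suppose an admissible setting exists. By induction, the number of these fillers within $U$ is at most the number of unabsorbed items of that kind in $U$. Equality holds for the outermost window. By Hall's theorem and laminarity, the fillers can be matched bijectively to the unabsorbed items of their kind. In particular, if the number of fillers of some kind differs from $\delta$ of the outermost window, we may output a fixed instance without a packing.

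Otherwise every filler becomes a knapsack, and some fillers bring a new item, called a *pad*.

In case (T), heavy and light fillers have capacities $b+d$ and $a+d$. Each brings a blocker, placed in its window outside all cells.

In case (P), heavy fillers have capacity $b$. A light filler with window $U$ has capacity $a+b$ and brings a heavy pad. The pad is placed in $U$, outside all cells and outside all heavy windows that do not contain $U$.

Such a point exists. Enlarge every heavy window to include the cells it meets. The enlarged windows and the cells form a laminar family. Among its members that do not contain $U$, the maximal ones are disjoint closed intervals, so they cannot cover $U$. Moreover, $U$ has no endpoint in an added piece. So if an enlarged window contains $U$, the original window does too.

An admissible setting now gives a packing, in which each filler takes its matched item and its pad, if any.

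Conversely, consider a packing. In case (T), every cell and every filler holds at most one blocker. By counting, each holds exactly one. In both cases, the total value of the items equals the sum of the largest values that the cells and fillers can then hold. Hence every cell is efficient and every filler holds exactly one item of its own kind. In case (P) each light filler also holds one heavy item.

Therefore at least $\delta(U)$ items of the kind of $U$ in $U$ are held by fillers of that kind. In case (P), each pad in a heavy window $U$ belongs to a light filler within $U$, and this filler holds one further heavy item of $U$. So the cells respect the bound of $U$. □

We combine cells into *gadgets*, which may have light windows of their own. A setting of a gadget is *proper* if it respects these windows and, when the gadget has two switches, exactly one of them is light. All proper settings of a gadget absorb the same numbers of light and heavy items. We call these its *nominal* numbers.

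A *port* is an initial or final part of a gadget, declared heavy or light. Initial parts point left and final parts point right. The *load* of a port is the number of absorbed items of its kind in it. Its *full load* is the maximum over proper settings, and it is *relieved* if its load is smaller than that.

- A **straight link** is one valve. Its heavy port omits the outer heavy item, and its light port omits the outer light item. The ports point in opposite directions.
- A **turning link** consists of switches $X,X'$ whose light items face each other. A light window with bound $1$ contains the last item of $X$ and the first item of $X'$. The heavy port is $X'$. The light port is $X'$ together with the last item of $X$. The ports point in the same direction.
- A **clause gadget** is a row $V,X,V',X'$ of two valves and two switches, where both outer heavy items face $X$. One light window contains the whole gadget and has bound $2\nu+\beta$. Another contains the items strictly between the two outer light items and has bound $2\nu+\beta-1$. There are three heavy ports: $P_1$ is $V$ without its outer heavy item, $P_2$ is $V,X$, and $P_3$ is $V',X'$ without the outer heavy item of $V'$.

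**Lemma 2** *In proper settings, either port of a link can be relieved, but not both. Any two ports of a clause gadget can be relieved simultaneously, but not all three.*

**Proof.** A port of a straight link is relieved exactly when the omitted outer item is absorbed. In a turning link the heavy and light loads are $(\alpha,1)$ or $(0,\beta)$.

In a clause gadget, $P_1$ is relieved exactly when $V$ absorbs its outer heavy item, and $P_2$ exactly when $X$ is light. The port $P_3$ is relieved exactly when $V'$ absorbs its outer heavy item or $X'$ is light. The second window says that $X$ is heavy or some outer light item is absorbed.

If all three ports are relieved, then $X$ is light, $X'$ is heavy, and both valves absorb their outer heavy items. This violates the second window. To relieve two ports, choose as follows, where the valve columns give the absorbed outer item.

| Ports | $V$ | $X$ | $V'$ | $X'$ |
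|---|---|---|---|---|
| $P_1,P_2$ | heavy | light | light | heavy |
| $P_1,P_3$ | heavy | heavy | heavy | light |
| $P_2,P_3$ | light | light | heavy | heavy |

□

**Theorem 3** *Let $W$ be a fixed finite set of positive integers with $|W|\ge2$, not of the form $\{a,qa\}$ with $q$ an integer. It is NP-complete to decide whether a convex instance with weights in $W$ has a packing. This holds even if capacities are bounded by a constant and every item fits in every knapsack that covers it.*

**Proof.** Membership in NP is clear. De Berg and Khosravi (2012) [2] prove that satisfiability is NP-complete for the following formulas. Each clause has at most three literals, all positive or all negative. The incidence graph comes with a planar rectilinear drawing having the variables on a line, the positive clauses on one side and the negative clauses on the other.

By repeating literals we give each clause three edges. Around each variable, the positive edges are consecutive.

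Take a polygonal drawing of this embedding in which the vertices are points with distinct abscissae. A piecewise linear vertical shear moves all vertices to the horizontal axis. After a perturbation, the edges cross the axis transversally at polynomially many points, which divide them into upper and lower *arcs*. We redraw the edges in a small disc around each vertex, adding crossings of the axis as needed, so that:

- at a variable, positive edges begin with upper arcs going left, and negative edges with lower arcs going right;
- at a clause, two edges begin with upper arcs going left, and one with an upper arc going right.

These prescriptions agree with the cyclic orders of the edges, so the drawing remains planar.

Replace each variable by a straight link whose heavy port points left. Replace each clause by a clause gadget, using $P_1$ for the inner left arc, $P_2$ for the outer left arc and $P_3$ for the right arc. Replace each crossing by a link, mirrored if necessary, whose heavy port points along the upper arc and whose light port points along the lower arc.

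Every upper arc gives a heavy window and every lower arc a light window. The window consists of the two ports and everything between them. Its bound is the sum of the two full loads and the nominal numbers of the intermediate gadgets, minus one. Let $z_h$ and $z_l$ be the sums of the nominal numbers of all gadgets. Since arcs on the same side do not cross, this is a window system.

In an admissible setting, a gadget's own windows prevent two of its switches from both being light. So no gadget absorbs more than its nominal number of light items. The total is $z_l$, and hence all gadgets are proper. It follows that a setting is admissible exactly when all gadgets are proper and every arc has a relieved port.

Given such a setting, make a variable true if and only if its heavy port is relieved. Each clause has an unrelieved port. Follow the edge from this port. The far port of each arc is relieved, so by Lemma 2 the near port of the next arc is not. The port reached at the variable is therefore relieved, and the literal is true.

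Conversely, take a satisfying truth assignment and choose a true literal in each clause. At each variable relieve the port of its true literal. Along chosen edges, relieve in each link the port leading to the clause. Along the other edges, relieve in each link the port leading to the variable, and also relieve the clause port. Lemma 2 permits this, and every arc gets a relieved port. Lemma 1 completes the proof. □

## 2 Packings with weights 1 and q

Let $q\ge2$ be an integer. Items of weight $1$ are *small* and items of weight $q$ are *large*. A knapsack of integer capacity $c$ is equivalent to $\lfloor c/q\rfloor$ *big* knapsacks of capacity $q$ and $c\bmod q$ *unit* knapsacks of capacity $1$, all with its interval. We make this replacement, and we allow unit knapsacks to cover large items, which they cannot hold.

Number the knapsacks so that $r_1\le\dots\le r_m$. The words *higher* and *lower* refer to this order, and knapsack $j$ *starts* at $l_j$.

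In this section we assume that a packing exists and that total weight equals total capacity. Give each knapsack the key $\sum 2^x$, summed over the items $x$ it holds. Fix a packing $\sigma$ that maximizes the key of $m$, then the key of $m-1$, and so on. Then no rearrangement can give the highest affected knapsack a new item later than all the items it loses.

A big knapsack $j$ is *red* if it holds a large item, denoted $\tau_j$. Otherwise it is *blue* and holds $q$ small items, the first of which is $s_j$. We need three more terms.

- An item $y$ is *pending at* $x$ if $l_{\sigma(y)}\le x<y$.
- A small item $x$ is *$k$-thin* if fewer than $q$ small items held by knapsacks lower than $k$ are pending at $x$. It is then also $k'$-thin for every $k'\le k$.
- A *chain* is a sequence $j_0,\dots,j_p$ of distinct knapsacks, with $p\ge1$, in which $j_0$ is blue, the others are red, and $j_{i-1}$ covers $\tau_{j_i}$. The chain *uses* these large items.

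*Shifting* a chain gives each $\tau_{j_i}$ to $j_{i-1}$. This empties $j_p$ and leaves the $q$ items of $j_0$ unassigned.

**Lemma 4** *The packing $\sigma$ has the following properties.*

*(a) No item of the same weight as $x$ that is held by a knapsack lower than $\sigma(x)$ is pending at $x$.*

*(b) If $j_p$ is the highest member of a chain, then $[s_{j_0},\tau_{j_p})$ contains a $j_p$-thin small item.*

*(c) If $q$ small items precede $s_{j_0}$ and their holders are higher than all members of the chain, then $j_p$ does not cover all of them.*

*(d) If a blue knapsack $i$ is higher than a red knapsack $j$ and $l_j\le s_i$, then $i$ holds an item after $\tau_j$.*

*(e) If $h$ is red, fewer than $q$ blue knapsacks lower than $h$ have an item pending at $\tau_h$.*

**Proof.** If (a) fails, exchange the two items. If (d) fails, exchange the contents of $i$ and $j$. If (c) fails, shift the chain, give the $q$ items to $j_p$, and give their holders the items of $j_0$ instead. Each rearrangement is feasible by the ordering of the right endpoints, and contradicts the choice of $\sigma$.

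Suppose (b) fails. Shift the chain, and repeat the following step while the first unassigned item $x$ precedes $\tau_{j_p}$. Under $\sigma$, at least $q$ small items of knapsacks lower than $j_p$ are pending at $x$. All small items reassigned so far precede $x$, and only $q-1$ items after $x$ are unassigned. So one of these pending items is still with its original holder. Unassign it, and give $x$ to that holder.

The first unassigned item moves right at each step. Eventually all $q$ unassigned items follow $\tau_{j_p}$. They were held by knapsacks lower than $j_p$, so $j_p$ covers them. Giving them to $j_p$ contradicts the choice of $\sigma$.

For (e), suppose there are $q$ such knapsacks, and let $i$ be one that starts last. Then $i,h$ is a chain, and no small item in $[s_i,\tau_h)$ is $h$-thin. This contradicts (b). □

We want to split $\sigma$ into parts that can be specified briefly. The *basic sets* are the intervals of items, the intervals of knapsack indices, the set of large items, the set of big knapsacks, and the sets $\{j:l_j\le x\}$.

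For a set $Q$ of big knapsacks and a set $\Lambda$ of large items, let $K(Q,\Lambda)$ consist of the members of $Q$ missed by some maximum matching between $Q$ and $\Lambda$. Let $\Gamma(Q,\Lambda)$ consist of the items of $\Lambda$ covered by $K(Q,\Lambda)$. Both sets are computable in polynomial time.

A *description* is a sequence of sets, each of which is basic or is obtained from two earlier sets by union, intersection, difference, $K$ or $\Gamma$. It can be evaluated without knowing $\sigma$.

**Lemma 5** *Suppose every red member of $Q$ holds an item of $\Lambda$, and every chain that begins in $Q$ and uses only items of $\Lambda$ stays in $Q$. Then $K(Q,\Lambda)$ contains all blue members of $Q$, and the large items it holds are exactly $\Gamma(Q,\Lambda)$.*

**Proof.** The packing gives a matching between $Q$ and $\Lambda$ whose unmatched knapsacks are the blue ones. An augmenting path would give a chain leaving $Q$, so the matching is maximum. Hence $K(Q,\Lambda)$ consists of the knapsacks reachable from blue ones by alternating paths. Any item of $\Lambda$ covered by a reachable knapsack is held by a reachable knapsack. Conversely, each reachable red knapsack covers its own item. □

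A *zone* is an interval $Z=(u,v]$ of items, possibly empty. Positions at most $u$ are *before* $Z$, and positions beyond $v$ are *after* $Z$. For a set $A$ of knapsacks, a *cut* of $(A,Z)$ consists of knapsack sets $L,E\subseteq A$ and an item set $Y$ such that:

- **(C1)** if $\sigma(x)\in A\setminus E$, then $x\in Y$ exactly when $\sigma(x)\in L$;
- **(C2)** if $x\notin Z$ is small or is not held by $A$, then $x\in Y$ exactly when $x$ is before $Z$.

The members of $E$ are *exceptions*. The *cost* of the cut is $|E|$ plus the length of a description of $L$ and $Y$ in which $A$ counts as basic. Large items held by $A$ are exempt from (C2). This lets us move red knapsacks across the cut together with their items.

Cuts can be lifted from smaller pairs. Let $A'\subseteq A$ and $Z'\subseteq Z$. Suppose each member of $A\setminus A'$ is declared an exception, or holds only items before $Z'$, or holds only items after $Z'$. A cut of $(A',Z')$ then gives a cut of $(A,Z)$: add the first group to $E$ and the second to $L$.

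A red knapsack *jumps* $Z$ if it starts before $Z$ and holds an item after $Z$. We call $(A,Z)$ *regular* if:

- **(R1)** $A$ holds all large items of $Z$, and contains every red knapsack lower than a red member of $A$;
- **(R2)** no small item held by $A$ is pending at $u$;
- **(R3)** no member of $A$ jumps $Z$.

**Lemma 6** *Let $(A,Z)$ satisfy (R1) and (R2), and suppose no small item held by $A$ is pending at $v$. Let $\tau$ be the first large item after $Z$ not held by $A$, or $n+1$ if there is none. Suppose no chain in $A$ begins with a knapsack starting after $Z$, uses only items before $\tau$, and ends with a knapsack jumping $Z$. Then there is a regular pair $(A',Z)$ each of whose cuts gives a cut of $(A,Z)$ at additional cost $O(1)$.*

**Proof.** We may assume that some member of $A$ jumps $Z$. Choose such a member $g$ with $\tau_g$ smallest. By (R1) and Lemma 4(a),

$$\text{every red } j\in A \text{ with } l_j\le\tau \text{ has } \tau_j<\tau. \tag{1}$$

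Also by Lemma 4(a), all large items in $(u,\tau_g)$ have holders lower than $g$.

Obtain $A'$ by deleting the big knapsacks $j\ge g$ from $A$. If a member of $A'$ jumped $Z$, its item would be pending at $\tau_g$, contrary to Lemma 4(a). So $(A',Z)$ is regular.

Let $\Lambda$ be the set of large items in $(\tau_g,\tau)$, and put

$$P=\{j\in A \text{ big}: j\ge g,\ l_j\le\tau_g\},\qquad Q=\{j\in A\text{ big}:\tau_g<l_j\le\tau\}.$$

Every member of $P$ covers $\tau_g$. By Lemma 4(a), every item of $\Lambda$ is held by $P\cup Q$.

We claim that each item held by $P$ is before $Z$ or in $\Lambda\cup\{\tau_g\}$. For red members this follows from (1) and the sentence after it. Let $i\in P$ be blue. It cannot start after $Z$, since $i,g$ would be a forbidden chain. It cannot start in $Z$, since all its items would then lie in $Z$, contrary to Lemma 4(d). So it starts before $Z$, and (R2) proves the claim.

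By (1), red members of $Q$ hold items of $\Lambda$. A chain that begins in $Q$ and uses only $\Lambda$ cannot reach $P$, because we could then append $g$ and obtain a forbidden chain. Thus Lemma 5 applies. Apart from items before $Z$, the set $R=P\cup(Q\setminus K(Q,\Lambda))$ holds exactly

$$\Delta=\{\tau_g\}\cup(\Lambda\setminus\Gamma(Q,\Lambda)).$$

Given a cut $(L',E,Y')$ of $(A',Z)$, put $L=(L'\setminus Q)\cup R$ and $Y=(Y'\setminus\Lambda)\cup\Delta$. Only large items held by $A$ change sides, so (C2) holds.

We check (C1). Members of $A'\setminus Q$ and their items are unaffected. All items of $R$ lie in $Y$. Members of $K(Q,\Lambda)$ hold only items of $\Gamma(Q,\Lambda)$ and small items after $Z$, none of which is in $Y$. The remaining members of $A$ lie outside $A'$ and start after $\tau$. They are not in $L$, and their items are not in $Y$. □

**Lemma 7** *Every regular pair $(A,Z)$ has a cut of cost $O(q\log(|Z|+2))$.*

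**Proof.** At cost $O(q)$ we either find a cut or pass to a regular pair whose zone is at most half as long.

In a regular pair, consider a member of $A$ that holds nothing in the zone. Its items are all before the zone if it starts before the zone, and all after the zone otherwise. We may therefore remove it and later lift the cut. We call this *settling* the knapsack.

Let $h$ be the highest knapsack holding a large item of $Z$, with $h=0$ if there is none. Let $T$ be the set of small items of $Z$ held by members of $A$ higher than $h$.

*Case 1: $|T|\ge2q$.* Choose $2q$ items $t_1<\dots<t_{2q}$ of $T$ with holders as high as possible. Make these holders exceptions, and let $k$ be the lowest of them. The other members of $A$ higher than $k$ hold nothing in $Z$, and we settle them.

There remains $A_1=\{j\in A:j<k\}$. Let $Z_1$ be the shorter of $(t_1,t_q]$ and $(t_{q+1},t_{2q}]$. Since $k>h$, the pair $(A_1,Z_1)$ satisfies (R1). Lemma 4(a) gives the conditions on pending items in Lemma 6, and Lemma 4(c) gives the condition on chains. So Lemma 6 supplies the required regular pair.

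*Case 2: $|T|<2q$.* Make the holders of $T$ exceptions, and settle the other members of $A$ higher than $h$. If $h=0$, no knapsack remains, and we take $Y$ to be the items before $Z$.

Otherwise put $\tau=\tau_h$. Make exceptions of $h$ and of the remaining blue knapsacks with an item pending at $\tau$. By Lemma 4(e) these are at most $q$ knapsacks. Call the remainder $A_1$, and put $Z_1=(u,\tau-1]$. Using Lemma 4(a) for the red members, we have that

$$\text{no item of a big member of } A_1 \text{ is pending at } \tau. \tag{2}$$

In particular, $(A_1,Z_1)$ is regular.

Suppose $A_1$ holds fewer than $q$ small items of $Z_1$. Make their holders exceptions and take $Y=[1,\tau-1]$. Let $L$ consist of the big members starting at or before $\tau$ and the unit members starting at or before $u$. By (2) and (R2) this is a cut.

Otherwise choose $q$ of these small items $t_1<\dots<t_q$ with holders as high as possible, and let $k$ be the lowest holder. Let $x$ be the last $k$-thin small item before $\tau$. By Lemma 4(a), $x\ge t_q$. Make exceptions of the holders of the $t_i$, and of the fewer than $q$ members lower than $k$ with a small item pending at $x$. Settle the remaining unit members higher than $k$, and call the remainder $A_2$.

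By (2) and the choice of the $t_i$,

$$\text{a blue } j\in A_2 \text{ with } j>k \text{ and } l_j\le\tau \text{ holds only items before } Z. \tag{3}$$

Hence no small item held by $A_2$ is pending at $x$ or, by Lemma 4(a), at $t_1$. It follows that $(A_2,(x,\tau-1])$ is regular.

We show that Lemma 6 applies to $(A_2,(t_1,x])$, with the same $\tau$. Suppose $j_0,\dots,j_p$ is a forbidden chain. Then $j_0$ starts after $x$ and before $\tau$, so $j_0<k$ by (3). If some member is higher than $k$, truncate the chain at the first such member. Lemma 4(b) then gives a $k$-thin item in $(x,\tau)$, contrary to the choice of $x$. So all members are lower than $k$. But $j_p$ covers $t_1,\dots,t_q$, contrary to Lemma 4(c).

Both $(t_1,x]$ and $(x,\tau-1]$ therefore lead to regular pairs, and we continue with the shorter zone. □

## 3 An exact algorithm

We first combine two cuts into a balanced split. Keep the assumptions of Section 2. Let $C\ge2$ bound the total capacity, and let $S$ be the number of small items.

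**Proposition 8** *There is an absolute constant $\gamma$ with the following property. If $S\ge\gamma q^2\log C$, then some set $M'$ of knapsacks holds between $S/8$ and $7S/8$ small items, and $M'$ and the set $N'$ of its items have a description of length at most $\gamma q^2\log C$.*

**Proof.** Write $M_k=\{j:j<k\}$, and call an item not held by $M_k$ a *$k$-hole*. An interval $[x,y]$ is a *$k$-barrier* if it contains $q$ small $k$-holes, or if $x$ is a $k$-thin small item and $y$ is a large $k$-hole.

*Claim 1. Every $k$-barrier contains a zone $Z$ such that $(M_k,Z)$ has a cut of cost $O(q\log C)$.*

We may assume that the barrier $[x,y]$ is minimal. Small $k$-holes are $k$-thin by Lemma 4(a). So by minimality there is no large $k$-hole in $(x,y)$.

If $y$ is large, make exceptions of the fewer than $q$ members of $M_k$ with a small item pending at $x$. By Lemma 4(a), the other members form a regular pair with $(x,y-1]$. If $y$ is small, then $x$ and $y$ are the first and last of $q$ small $k$-holes. Lemma 6 then applies to $(M_k,(x,y])$, by Lemma 4(a) and (c). In both cases Lemma 7 proves the claim.

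*Claim 2. Suppose the interval $G$ contains no $k$-barrier. Then there are a set $R\subseteq M_k$ of red knapsacks and a set $D$ of items, with a description of length $O(q)$, such that $D$ consists of the $k$-holes in $G$ and the items of $R$.*

There are fewer than $q$ small $k$-holes in $G$, and we list them. If there are no large ones, take $R=\emptyset$.

Otherwise let $\tau'$ and $\tau''$ be the first and last large $k$-holes in $G$. Let $\Lambda$ be the set of large items in $[\tau',\tau'']$, and let $Q$ be the set of big members of $M_k$ starting in $(\tau',\tau'']$. By Lemma 4(a), the red members of $Q$ hold exactly the items of $\Lambda$ that are not $k$-holes.

Suppose a chain begins in $Q$, uses only $\Lambda$, and leaves $Q$. Its first member $j$ outside $Q$ satisfies $j\ge k$. By Lemma 4(b) there is a $k$-thin item in $(\tau',\tau_j)$, which gives a $k$-barrier in $G$. So no such chain exists, and Lemma 5 applies. Take $R=Q\setminus K(Q,\Lambda)$, and let $D$ consist of $\Lambda\setminus\Gamma(Q,\Lambda)$ and the listed items. This proves Claim 2.

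Now put $s=\lceil S/4\rceil$. Call $k$ *dense* if every interval with at least $s$ small items contains a $k$-barrier. The index $1$ is dense, since $s\ge q$, and $m+1$ is not. Choose $k$ dense with $k+1$ not dense. Let $G$ be an interval with exactly $s$ small items and no $(k+1)$-barrier.

Let $G_1$ be the shortest interval that ends immediately before $G$ and contains a $k$-barrier. Claim 1 gives a cut $(L_1,E_1,Y_1)$ for $M_k$ with zone in $G_1$. If no such interval exists, let $G_1$ consist of all items before $G$, and take $L_1=E_1=Y_1=\emptyset$.

Define $G_2$ and $(L_2,E_2,Y_2)$ in the same way to the right of $G$. If there is no barrier on that side, take $L_2=M_k$, $E_2=\emptyset$ and $Y_2=[1,n]$.

After deleting at most one end item, each $G_i$ contains no $k$-barrier. So each $G_i$ has at most $s$ small items.

Start with $M'=L_2\setminus L_1$ and $N'=Y_2\setminus Y_1$. By (C1), an item held by $M_k\setminus(E_1\cup E_2)$ is in $N'$ exactly when its holder is in $M'$. By (C2), $N'$ contains all small items of $G$, and all its small items and $k$-holes lie in $G_1\cup G\cup G_2$. Delete from $M'$ and $N'$:

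- the knapsacks of $E_1\cup E_2\cup\{k\}$ and their items;
- the end items just mentioned, if they are $k$-holes;
- the sets $R$ and $D$ of Claim 2, applied to $G$ with index $k+1$ and to the barrier-free parts of $G_1$ and $G_2$ with index $k$.

No $k$-hole remains, and $N'$ is now exactly the set of items held by $M'$. Listing the items of the exceptions takes $O(q^2\log C)$ steps, which dominates the length of the description. The number of small items in $N'$ lies between $s-O(q^2\log C)$ and $3s$. The proposition follows for $\gamma$ large enough. □

**Theorem 9** *Let $q\ge2$ be an integer. Convex MKARP with weights in $\{a,qa\}$, profits equal to weights and arbitrary capacities can be solved exactly in time $\exp(O(q^2\log^3(qmn)))$, after polynomial-time preprocessing.*

**Proof.** Divide weights and capacities by $a$, round the capacities down, and cap them at $qn$. There is an assignment leaving weight at most $D$ unassigned if and only if a packing exists after adding a knapsack of capacity $D$ that covers all items. We try $D=0,1,\dots,qn$, so it suffices to search for packings.

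Split the knapsacks into big and unit ones. Their total capacity is at most $C=(m+1)qn$. Regard the items as distinct points and the knapsacks as real intervals of positive length. Subinstances inherit these intervals and the knapsack order.

The *surplus* $S$ of an instance is its total capacity minus the total weight of its large items. The algorithm is as follows.

1. If the number of small items exceeds $S$, report failure.
2. If $S<\gamma q^2\log C$, try all feasible assignments of the small items. For each, try to match the large items to the empty big knapsacks. Return a packing or report failure.
3. Otherwise enumerate all descriptions of length at most $\gamma q^2\log C$. For each described subinstance $(M',N')$ with surplus in $[S/8,7S/8]$, solve it and its complement recursively. If both have packings, return their union.
4. If no description succeeds, report failure.

Any returned assignment is a packing. Conversely, suppose a packing exists and Step 3 is reached. For the analysis only, add dummy small items inside the intervals so as to fill every knapsack. The augmented instance satisfies the assumptions of Section 2 and has exactly $S$ small items. Apply Proposition 8 to it.

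Deleting the dummy items turns basic sets into basic sets and commutes with all operations of a description. So Step 3 meets the resulting subinstance. Both it and its complement have packings. Its surplus is the number of small items, real or dummy, that $M'$ held, and so lies in the required range. By induction on the surplus, the algorithm succeeds.

Surplus is additive, so the recursion has depth $O(\log C)$. In Step 3 a description has length at most $S\le C$, so each of its entries has $C^{O(1)}$ choices. Each call therefore examines $C^{O(q^2\log C)}$ possibilities, and the total time is $C^{O(q^2\log^2C)}$. □

With a single weight, MKARP is a bipartite $b$-matching problem. Theorems 3 and 9 therefore give the following classification.

**Corollary 10** *Assume that NP is not contained in quasi-polynomial time, and fix a nonempty finite set $W$ of positive integers. Convex MKARP with weights in $W$ and profits equal to weights is NP-hard if and only if $|W|\ge3$ or $W$ consists of two numbers neither of which divides the other.*

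The algorithm is meant to locate the complexity boundary and is not practical. For weights $\{1,q\}$ we do not know whether polynomial time is possible for fixed $q$. The complexity also remains open when $q$ is part of the input, and when profits are arbitrary.
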